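# The Price of an Unknown Decimation Factor in Lossy Compression of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is decimated by a factor $M$, and its samples are compressed by an encoder that does not know $M$. A decoder that knows $M$ and the source statistics then estimates the source under mean squared error (MSE). We determine the worst-case cost of the encoder's ignorance, in the limit of long blocks, over all scalar Gaussian sources that have a spectral density and are stationary or have stationary increments. The distortion of *compress-and-estimate* (CE) coding never exceeds $\kappa=1.2101\ldots$ times that of the optimal *estimate-and-compress* (EC) scheme. Here $\kappa=1+1/(et)$, where $t>0$ solves $e^t=1+et$. One encoder, which depends only on the rate per sample, has this guarantee for all such sources and all $M$, and at no rate does any encoder have a better one. At half a nat per sample, there are even sources fully known to the encoder for which ignorance of $M$ alone forces a ratio arbitrarily close to $\kappa$. We also find the exact price when $M$ is known and the source is not, and the exact price for Gaussian random walks of unknown variance. No rate-independent bound holds for unknown stationary sources that are non-Gaussian or have two channels.

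## I. Introduction

Suppose that a sequence $X_1,\ldots,X_N$ must be reproduced from a finite number of bits, and that the encoder sees only the samples

$$Y_m=X_{Mm},\qquad m=1,\ldots,n,\qquad n=N/M .$$

This is an indirect source coding problem. Its optimal solution is the EC scheme, in which the encoder interpolates the samples and compresses the result [2]–[4]. Interpolation requires the decimation factor and the statistics of $X$. An encoder without this information can use the CE scheme [5]: it minimizes the MSE of the samples themselves and leaves interpolation to the decoder.

Murray, Kipnis and Goldsmith [1] evaluated both schemes for the Gaussian random walk. They found that CE is strictly suboptimal but loses only about $2.7\%$, as it does for the sampled Wiener process [6]. Their result raises two questions. The first is whether a small loss is peculiar to the random walk. The second is whether the loss is forced by the encoder's ignorance or is a defect of CE. Comparing two schemes cannot settle the second question. For example, the increments of a decimated standard random walk have variance $M$, so an encoder can estimate $M$ from its input.

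In this paper we answer both questions for scalar Gaussian sources that have a spectral density and are stationary or have stationary increments. The main contributions are as follows.

* For every such source, decimation factor and rate, every asymptotically optimal code for the samples has distortion at most $\kappa=1.2101\ldots$ times the EC distortion (Thm. 5). One code is asymptotically optimal for all of these sources at once.
* At half a nat per sample, no encoder can guarantee a smaller constant, even if it knows the source and lacks only $M$ (Thm. 6). The proof constructs a process whose decimations by many different factors are all exactly white, although each factor makes a different part of the sample spectrum useful for interpolation.
* If $M$ is known and the source is not, the best guarantee at every rate is an explicit constant $\kappa_M$, again attained by CE. These constants increase to $\kappa$ (Thm. 7).

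Hence CE is minimax optimal for this class. For the narrower class of random walks with unknown variance a better encoder exists, and we identify the best one.

Besides [1] and [6], the closest work is [7], which bounds the CE–EC gap for noisy Gaussian vectors in terms of the observation matrix and the noise level. The rate penalty for an encoder that does not know the weights of a quadratic distortion was computed at high resolution in [8], and it can be arbitrarily large. Decimation behaves differently because a frequency can have a small weight only if it also has a large interpolation error. Minimax coding against sources that the observations cannot distinguish was studied in [9], and our lower bounds use that principle. The opposite problem, in which the encoder knows the distortion measure and the codebook does not, is treated in [10].

Sec. II defines the problem and Sec. III collects known facts. Sec. IV derives the distortion under EC and CE, and Sec. V proves the lower bounds. Sec. VI treats the random walk and the role of the assumptions. Sec. VII concludes.

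## II. Problem Formulation

Integrals without limits are over the frequency circle $\mathbb R/\mathbb Z$, identified with $[-\frac12,\frac12)$. Put $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\gamma(x)=|1-\chi(x)|^2$. A *source* is a real zero-mean Gaussian process $(X_\tau)_{\tau\in\mathbb Z}$ of one of the forms

$$X_\tau=\int\chi(\tau f)\,dZ(f)\qquad\text{or}\qquad X_\tau=\int(\chi(\tau f)-1)\,dZ(f),$$

where $Z$ has orthogonal increments and $\mathbb E|dZ(f)|^2=S_X(f)\,df$. The spectrum $S_X$ is even and not almost everywhere zero. In the first case $S_X$ is integrable and $X$ is stationary. In the second, $\gamma S_X$ is integrable and $X$ has stationary increments. The standard random walk has $S_X=1/\gamma$. A *scenario* is a pair $(X,M)$.

The rate $r>0$ is measured in nats per sample, so $R$ bits per source symbol correspond to $r=MR\ln2$. For each $n$, an *encoder* maps $Y^n$ to a message $W_n$ with at most $e^{nr}$ values. Encoders may be randomized. The decoder knows the scenario and uses conditional expectation. Writing $\mathsf{mmse}(U|W)=\mathbb E(U-\mathbb E[U|W])^2$, the distortions of the source and of the samples are

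$$D_n=\frac1N\sum_{\tau=1}^N\mathsf{mmse}(X_\tau|W_n),\qquad D_n^Y=\frac1n\sum_{m=1}^n\mathsf{mmse}(Y_m|W_n).$$

Note that $D_n^Y\le MD_n$.

### A. Optimal Source Coding via EC

The least distortion attainable by an encoder designed for the scenario is

$$D_{EC}(M,r)=\liminf_{n\to\infty}\ \inf_{\text{encoders}}D_n .$$

### B. CE Source Coding

Define $D_Y(r)$ in the same way, with $D_n^Y$ in place of $D_n$. An encoder is *$\varepsilon$-good* if $\limsup_n D_n^Y\le(1+\varepsilon)D_Y(r)$. A *CE encoder* is any $0$-good encoder. Its codebook need not be random.

### C. The Price of Ignorance

If the encoder knows only that the scenario belongs to a class $\mathcal C$, the best ratio it can guarantee is

$$\Pi(\mathcal C,r)=\inf_{\text{encoders}}\ \sup_{(X,M)\in\mathcal C}\ \frac{\limsup_n D_n}{D_{EC}(M,r)} .$$

## III. Background

**Interpolation.** The samples form a source of the same type as $X$, with spectrum $S$. Define $S$, the share $\pi_l$ of each alias, and a *weight* $w$ by

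$$S(\phi)=\frac1M\sum_{l=0}^{M-1}S_X\Big(\frac{\phi+l}M\Big),\qquad \pi_l(\phi)=\frac{S_X((\phi+l)/M)}{MS(\phi)},\qquad w=\sum_l\pi_l^2 .$$

Then $1/M\le w\le1$. Integrands involving a ratio of spectra are taken over $\{S>0\}$.

For $v\in L^2(S)$ with $v(-\phi)=\overline{v(\phi)}$, let $v\cdot Y$ be the stationary process obtained by filtering $Y$ with frequency response $v$. Its variance is $\int|v|^2S$. Projection on the samples averages a function of frequency over its aliases with the weights $\pi_l$, as in [4]. Hence, for $0\le p<M$,

$$\mathbb E[X_{Mm-p}|Y]=Y_m+((H_p-1)\cdot Y)_m,\qquad H_p(\phi)=\sum_l\pi_l(\phi)\,\chi\Big(-\frac{p(\phi+l)}M\Big).\tag{1}$$

The residual is independent of $Y$ and has variance $\int(1-|H_p|^2)S$. Parseval's identity gives $\frac1M\sum_p|H_p|^2=w$. The average interpolation error is therefore $\int(1-w)S$, which is finite. For $0\le d\le S$, put

$$F(d)=\int\big[(1-w)S+wd\big].\tag{2}$$

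**Water-filling.** Let $\mathcal D(S,r)$ be the set of even functions $d$ with $0\le d\le S$ and $\frac12\int\ln(S/d)\le r$. Let $s=\min\{S,\theta\}$, where $\theta$ is chosen so that $\frac12\int\ln(S/s)=r$. Every $d\in\mathcal D(S,r)$ satisfies

$$\int\ln\frac ds\ge0,\qquad\text{and hence}\qquad \int d-\int s\ \ge\int J,\quad J=d-s-\theta\ln\frac ds .\tag{3}$$

At each frequency, either $s=\theta$ or $d\le s\le\theta$. In both cases $J\ge0$, with equality only if $d=s$. Thus $s$ is the unique minimizer of $\int d$ over $\mathcal D(S,r)$. The minimum $\Delta(S,r)=\int s$ is positive and continuous in $r$.

We use two classical theorems.

* *Source coding* [11]. For a stationary Gaussian process with bounded spectral density $S$, and any $r,\varepsilon>0$, some block code of rate at most $r$ has MSE at most $\Delta(S,r)+\varepsilon$.
* *Szegő's formula* [12]. For even integrable $g\ge0$, the infimum of $\int|\hat b|^2g$ over real causal finite filters $b$ with leading coefficient $1$ is $\exp\int\ln g$.

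## IV. Distortion under EC and CE

We begin with two lemmas, proved in the Appendix. The first assigns an *error spectrum* to an arbitrary code.

**Lemma 1.** *For infinitely many $n$, let $W_n$ be a function of the whole sequence $Y$ and of independent randomness. Assume that $I(Y^n;W_n)\le nr$ and that $D_n^Y$ is bounded. Then there are a subsequence, an integrable $d\in\mathcal D(S,r)$ and a number $a\ge0$, depending only on the laws of $(Y^n,W_n)$, with the following property. For every process $T=cY+v\cdot Y$ with $c\in\mathbb R$, along the subsequence,*

$$\frac1n\sum_{m=1}^n\mathsf{mmse}(T_m|W_n)\longrightarrow\int|c+v|^2d+c^2a .$$

The number $a$ accounts for error concentrated at zero frequency. Applying the lemma to $Y$ and to the processes in (1) gives

$$D_n^Y\to\int d+a,\qquad D_n\to F(d)+a .\tag{4}$$

**Lemma 2.** *For each $r$ there are codebooks $C_n\subset\mathbb R^n$ with $|C_n|\le e^{nr}$ such that*

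$$\limsup_n\frac1n\,\mathbb E\min_{y\in C_n}\|T^n-y\|^2\le\Delta(S_T,r)$$

*for every zero-mean Gaussian process $T$ whose increments are stationary with a spectral density $\gamma S_T$.*

Together, the lemmas show that $D_Y(r)=\Delta(S,r)$. They also show that the minimum distance encoder for $C_n$ is a CE encoder in every scenario.

### A. Estimate-and-Compress

The formula below is known for stationary sources [4] and for the random walk [1]. We need it for all sources, together with the error spectrum of the optimal code.

**Proposition 3.** *In every scenario, $D_{EC}(M,r)=\min_{d\in\mathcal D(S,r)}F(d)\ge D_Y(r)$. More generally, let $0<w'\le1$ be even with $\int(1-w')S<\infty$, and let $d'$ be the unique minimizer of $\int w'd$ over $\mathcal D(S,r)$. Then one encoder attains $D_n\to F(d')$ in every scenario with the given law of $Y$.*

*Proof.* The function $w'd'$ is the water-filling solution for $w'S$, so $d'$ is unique. Since $(1-\sqrt{w'})^2\le1-w'$, the process $T=Y+(\sqrt{w'}-1)\cdot Y$ is well defined, and it has spectrum $w'S$. Encode $T^n$ using Lem. 2. Since $T-Y$ is stationary, $D_n^Y$ is bounded. Every limit $(d,a)$ in Lem. 1 satisfies $\int w'd+a\le\int w'd'$, so $d=d'$ and $a=0$.

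An encoder that sees only $Y^n$ can draw the other samples from their conditional law. This preserves the law of $(Y^n,W_n)$, so (4) gives $D_n\to F(d')$.

Taking $w'=w$ shows that $D_{EC}\le\min F$. The reverse inequality follows by applying (4) to nearly optimal encoders. Finally, $F(d)\ge\int d$ because $d\le S$. ∎

### B. Compress-and-Estimate

For $M\in\{2,3,\ldots,\infty\}$, with $1/\infty=0$, let $t_M$ be the positive root of

$$e^{t-1}-e^{t/M-1}=\Big(1-\frac1M\Big)t,\qquad\text{and set}\qquad\kappa_M=\frac{e^{t_M-1}}{t_M}.\tag{5}$$

Put $\kappa_1=1$ and $\kappa=\kappa_\infty$. Numerically, $\kappa_2\approx1.041$, $\kappa_3\approx1.079$, $\kappa_4\approx1.105$, $t_\infty\approx1.7508$ and $\kappa\approx1.2101$.

**Lemma 4.** *The root $t=t_M$ is unique, $1<t<M$, and $\kappa_M$ increases to $\kappa$. Moreover:*

*(i) For all $y>0$ and $1/M\le w\le1$,*
$$(\kappa_M-1+w)y-w\ge\frac{\ln y}t .$$

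*(ii) Let $r_M=\frac12(1-t/M)$, and define $\alpha\in(0,1)$ by $\alpha+(1-\alpha)/M=1/t$. Then the positive numbers*
$$\mathsf B_M=1-\frac{1-e^{-2r_M}}t,\qquad \mathsf I_M=1-\alpha\big(1-e^{-2r_M/\alpha}\big)$$
*satisfy $\mathsf B_M=\kappa_M\mathsf I_M$.*

The proof is in the Appendix. Part (i) gives the upper bound, and part (ii) will show that it is tight.

**Theorem 5.** *In every scenario and at every rate, each CE encoder has limiting distortion $D_{CE}(M,r)=F(\min\{S,\theta\})$, and*

$$D_{CE}(M,r)\le\kappa_M\,D_{EC}(M,r)<\kappa\,D_{EC}(M,r).\tag{6}$$

*More generally, every $\varepsilon$-good encoder satisfies*

$$\limsup_nD_n\le\Big(\kappa_M+\sqrt{2\varepsilon(1+\varepsilon)}\Big)D_{EC}(M,r).\tag{7}$$

*Proof.* We first show that $F(s)\le\kappa_MD_{EC}$. This is immediate for $M=1$, so let $M\ge2$. Let $d$ minimize $F$ over $\mathcal D(S,r)$, and put $y=d/s$. Using $S\ge d$ and then Lem. 4(i),

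$$\kappa_M\big[(1-w)S+wd\big]-\big[(1-w)S+ws\big]\ \ge\ s\big[(\kappa_M-1+w)y-w\big]\ \ge\ \frac{s\ln y}{t_M}\ \ge\ \frac{\theta\ln y}{t_M}.$$

The last step holds because $y\le1$ wherever $s<\theta$. By (3), the right side has a nonnegative integral, which proves the claim.

Now take an $\varepsilon$-good encoder and any limit $(d,a)$ from Lem. 1. By (3) and (4),

$$\int d+a\le(1+\varepsilon)D_Y,\qquad\int J+a\le\varepsilon D_Y .$$

If $\varepsilon=0$, then $d=s$ and $a=0$. Hence $D_n\to F(s)$, and (6) follows.

For general $\varepsilon$, wherever $d>s$ we have $s=\theta$ and $J=\int_s^d(1-s/x)\,dx\ge(d-s)^2/(2d)$. The Cauchy–Schwarz inequality then gives

$$F(d)+a-F(s)\le\int(d-s)_++a\le\sqrt{2\Big(\int J+a\Big)\Big(\int d+a\Big)}\le\sqrt{2\varepsilon(1+\varepsilon)}\,D_Y .$$

Since $D_Y\le D_{EC}$, this proves (7). ∎

For the random walk, $F(s)$ is the CE expression that [1] obtained for random codebooks. The principle that all good codes behave like the optimal test channel is familiar from [5] and [13].

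## V. Lower Bounds for Arbitrary Encoders

Suppose that several scenarios share the same law of $Y$. Then any given encoder produces the same law of $(Y^n,W_n)$ in all of them. If its distortions are bounded, Lem. 1 provides a *single* $d\in\mathcal D(S,r)$ such that

$$\limsup_nD_n\ge F(d)\quad\text{in each of these scenarios.}\tag{8}$$

We will choose scenarios whose weights favor different frequency bands, while the average of the weights is nearly constant.

### A. Known Source, Unknown Decimation Factor

**Theorem 6.** *For every $\varepsilon>0$ there are a stationary source $X$, whose spectral density takes three values, and factors $M_1,\ldots,M_k$ such that each of the $k$ decimated sequences is i.i.d. standard normal and*

$$\Pi\big(\{(X,M_1),\ldots,(X,M_k)\},\tfrac12\big)\ge\kappa-\varepsilon .$$

*Consequently, $\ \sup_X\Pi\big(\{(X,M):M\ge1\},\tfrac12\big)=\kappa$.*

The proof arranges the frequencies in arrays whose lines are the sets of aliases. The correspondence between simultaneous tilings by coprime subgroups and arrays with constant line sums appears in [14] and [15].

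*Proof.* The upper bound in the last statement follows from Lem. 2 and Thm. 5. For the lower bound we use Lem. 4(ii) with $M=\infty$, so that $r_\infty=\frac12$ and $\alpha=1/t_\infty$.

*Step 1: the source.* Fix $k\ge2$ and let

$$M_j=1+(L+j)\,k!,\qquad q=M_1,\qquad P=\prod_{j=1}^kM_j,\qquad P_j=P/M_j .$$

A prime dividing two of the $M_j$ divides their difference and hence $k!$, which is impossible. So the factors are pairwise coprime. Below, $o(1)$ refers to $L\to\infty$ with $k$ fixed. In particular, $M_j/q=1+o(1)$.

By the Chinese remainder theorem, each frequency $f$ with $Pf\equiv u\pmod1$ and $0<u<\alpha/2$ has a unique representation

$$f\equiv\frac uP+\sum_{j=1}^k\frac{x_j}{M_j}\pmod1,\qquad x_j\in\{0,\ldots,M_j-1\}.$$

For each $u$, these frequencies form an $M_1\times\cdots\times M_k$ array. On it, define

$$S_X(f)=\begin{cases}q\,\mathbf 1\{x_1+\cdots+x_k\equiv0\ (\mathrm{mod}\ q)\},&\text{if all }x_j<q,\\ 1,&\text{otherwise.}\end{cases}$$

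Extend this by $S_X(-f)=S_X(f)$, and set $S_X=1$ at all remaining frequencies.

*Step 2: the samples are white.* The aliases of $f$ under decimation by $M_j$ are the frequencies $f+l/M_j$. They share the value of $Pf$ modulo $1$. Inside an array, they form the line on which only $x_j$ varies.

If the other coordinates are all less than $q$, this line contains one entry $q$, together with $q-1$ zeros and $M_j-q$ ones. Otherwise all its entries are ones. The same description holds for the reflected arrays, and outside the arrays all entries are ones. In every case the entries sum to $M_j$. Hence $S\equiv1$ for every $j$.

*Step 3: the weights.* Let $w_j$ be the weight for the factor $M_j$. Let $g_j(\phi)$ be the indicator that $P_j\phi$ is within $\alpha/2$ of an integer, so that $\int g_j=\alpha$. Since $\phi=M_jf$ gives $P_j\phi=Pf$, the function $g_j$ marks the images of the arrays.

Where $g_j=0$, we have $w_j=1/M_j$. In each array, a fraction $\prod_{i\ne j}(q/M_i)=1-o(1)$ of the lines in direction $j$ contain the entry $q$. On those lines, $1\ge w_j\ge q^2/M_j^2$. The map $f\mapsto M_jf$ preserves Lebesgue measure, so

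$$\int|w_j-g_j|=o(1).\tag{9}$$

Next we show that the $g_j$ are nearly uncorrelated. The Fourier coefficients of $g_j-\alpha$ are supported on the indices $lP_j$ with $l\ne0$, where their modulus is at most $1/(\pi|l|)$. For $i\ne j$, the common multiples of $P_i$ and $P_j$ are the multiples of $P$. Therefore

$$\Big|\int(g_i-\alpha)(g_j-\alpha)\Big|\le\sum_{l\ne0}\frac1{\pi^2l^2M_iM_j}\le\frac1{3q^2}.$$

Together with (9), this shows that $\bar w=\frac1k\sum_jw_j$ satisfies

$$\int|\bar w-\alpha|\le\frac1{2\sqrt k}+o(1).\tag{10}$$

*Step 4: the distortions.* Since $S\equiv1$, the functional (2) for the factor $M_j$ is $F_j(d)=1-\int w_j(1-d)$. Choose $d=e^{-1/\alpha}$ where $g_j=1$, and $d=1$ elsewhere. This choice has rate $\frac12$, so Prop. 3 and (9) give

$$D_{EC}(M_j,\tfrac12)\le\mathsf I_\infty+o(1).$$

On the other hand, every $d\in\mathcal D(1,\frac12)$ has $\int d\ge e^{-1}$ by Jensen's inequality. By (10),

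$$\max_jF_j(d)\ge1-\int\bar w(1-d)\ge\mathsf B_\infty-\frac1{2\sqrt k}-o(1).$$

Apply (8), and take first $k$ and then $L$ large. The theorem follows from $\mathsf B_\infty=\kappa\,\mathsf I_\infty$. ∎

### B. Unknown Source

Let $\mathcal G_M$ be the class of all scenarios with factor $M$, and let $\mathcal G=\bigcup_M\mathcal G_M$.

**Theorem 7.** *For every $r>0$ and every $M$, we have $\Pi(\mathcal G_M,r)=\kappa_M$ and $\Pi(\mathcal G,r)=\kappa$. The CE encoder of Lem. 2 attains both values. The lower bounds remain valid if the encoder is told the law of the samples.*

*Proof.* Lem. 2 and Thm. 5 give the upper bounds. Since $\kappa_M\uparrow\kappa$, it remains to prove the lower bound for a fixed $M\ge2$. Take $t$, $\alpha$ and $r_M$ from Lem. 4.

Any bounded even $S$, together with any even $w$ taking values in $\{1/M,1\}$, arises from a stationary source. Indeed, for $|\phi|<\frac12$, set $S_X((\phi+l)/M)=MS(\phi)\mathbf 1\{l=0\}$ where $w=1$, and $S_X((\phi+l)/M)=S(\phi)$ where $w=1/M$.

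Let $S=1$ on the band $B=\{|\phi|<b/2\}$, and complete the definition as follows.

* If $r\le r_M$, take $b=r/r_M$ and $\eta=0$, and let $S=0$ outside $B$.
* If $r>r_M$, take $b=1-\eta$ with $\eta>0$ small, and let $S=e^{2(r-br_M)/\eta}$ outside $B$.

For $j=1,\ldots,k$, let $A_j$ be the set of $\phi\in B$ for which the fractional part of $2|\phi|/b+j/k$ is less than $\alpha$. Put $w_j=1/M$ on $B\setminus A_j$, and $w_j=1$ elsewhere. Each $A_j$ has measure $\alpha b$, and on $B$ the average weight $\bar w$ is within $1/k$ of $1/t$. The $k$ scenarios share the law of $Y$.

In scenario $j$, take $d=e^{-2r_M/\alpha}$ on $A_j$ and $d=\min\{S,1\}$ elsewhere. This choice has rate $r$, so

$$D_{EC}\le b\,\mathsf I_M+\eta\le1 .$$

Now consider an encoder whose ratio is at most $2$ in all $k$ scenarios, and let $d$ be as in (8). If $\eta>0$, the integral of $d$ outside $B$ is at most $2$. By Jensen's inequality, the rate spent outside $B$ is then at least $r-br_M-\frac\eta2\ln\frac2\eta$.

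In both cases, therefore, the rate spent on $B$ is at most $br_M+o(1)$ as $\eta\to0$. Jensen's inequality gives $\int_Bd\ge be^{-2r_M}-o(1)$, and so

$$\max_jF_j(d)\ge\int_B\big[1-\bar w(1-d)\big]\ge b\Big(\mathsf B_M-\frac1k\Big)-o(1).$$

Let $\eta\to0$ and $k\to\infty$, and use Lem. 4(ii). ∎

## VI. Analysis and Interpretations

### A. The Gaussian Random Walk

For a random walk, $M$ is hidden from the encoder when the step variance is also unknown. Let $\mathcal W$ be the class that pairs each $M\ge1$ with the walk of step variance $1/M$. The samples always form a standard walk, so $S=1/\gamma$.

Interpolation is linear, which gives $|H_p|^2=1-\frac pM(1-\frac pM)\gamma$. Hence $w=1-\beta\gamma$ with $\beta=(1-M^{-2})/6$, and (2) becomes

$$F_\beta(d)=\beta+\int(1-\beta\gamma)\,d .$$

For any $\beta\in[0,\frac16]$, the minimizer of $F_\beta$ over $\mathcal D(S,r)$ is $d_\beta=\min\{S,\theta_\beta/(1-\beta\gamma)\}$, where $\theta_\beta$ is set by the rate. Write $D^*_\beta=F_\beta(d_\beta)$.

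The corresponding encoder in Prop. 3 is an EC encoder for a guessed decimation factor, which need not be an integer. A hybrid of this kind is suggested, without analysis, in a commented-out passage of the arXiv source file of [1]. With the right guess it is exactly optimal.

**Proposition 8.** *For every $r>0$ there is a $\beta^*\in[0,\frac16]$ such that*

$$\frac{F_0(d_{\beta^*})}{D_0^*}=\frac{F_{1/6}(d_{\beta^*})}{D^*_{1/6}}=\Pi(\mathcal W,r),\tag{11}$$

*and the encoder designed for $\beta^*$ attains this price. If $r\ge\ln(1+\sqrt3)$, then*

$$\Pi(\mathcal W,r)=1+\frac{(\sqrt3-1)^2\lambda^2}{4(1+\lambda)(1+\sqrt3\lambda)},\qquad\lambda=\sqrt{\frac2{e^{2r}+2+\sqrt3}},$$

*whereas the worst ratio of CE over $\mathcal W$ is $1+(\sqrt3-1)^2\lambda^2/4$.*

The proof is in the Appendix. At $1.5$ bits per sample, CE loses up to $2.28\%$, while the unavoidable loss is $0.94\%$.

### B. Discussion

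Equation (2) explains why the price is bounded. CE wastes rate on frequencies of small weight. But each such frequency adds $(1-w)S$ to the distortion of every scheme, so the waste is measured against a larger total. In the limiting example of Thm. 6, the samples are white, about $57\%$ of their band has weight one, and the rest has weight zero.

This mechanism depends on the source being scalar and Gaussian. In the next statement, the definitions of Sec. II are applied to other sources, with squared Euclidean error for vectors.

**Proposition 9.** *For every $r>0$ there is a class $\mathcal C$ of two scenarios, with stationary Gaussian sources in $\mathbb R^2$, such that $\Pi(\mathcal C,r)\ge e^{r/2}/13$. The same holds with stationary scalar sources of finite variance that are not Gaussian.*

*Proof.* Let $\varepsilon=e^{-r}$. In the first case, put $\iota(x,y)=(x,\varepsilon y)$. In the second, put $\iota(x,y)=\varepsilon\lfloor x/\varepsilon\rfloor+\varepsilon\psi(x,y)$, where $\psi:\mathbb R^2\to[0,1)$ is a Borel injection. Both maps are injective.

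Let $A_\tau$ and $A'_\tau$ be independent standard normal variables. The first scenario is $X_\tau=\iota(A_\tau,A'_\tau)$ with $M=1$. The second is $X_\tau=\iota(A_\tau,A_{\tau-1})$ with $M=2$. In both, the encoder observes the images under $\iota$ of i.i.d. standard normal pairs. If $\delta_1$ and $\delta_2$ are the average MSEs of the two members of these pairs given $W_n$, the Gaussian rate-distortion bound gives $\delta_1\delta_2\ge e^{-2r}$.

In root mean square, $X_\tau$ is within $\varepsilon$ of $A_\tau$, or of $(A_\tau,0)$ in the vector case. So $\sqrt{D_n}$ is within $\varepsilon$ of $\sqrt{\delta_1}$ in the first scenario, and of $\sqrt{(\delta_1+\delta_2)/2}$ in the second. It follows that the two values of $D_{EC}$ are at most $4e^{-2r}$ and $4e^{-r}$.

If one encoder has both ratios below $c$, then for large $n$ we have $\delta_1\le9ce^{-2r}$ and $\delta_2\le18ce^{-r}$. Hence $162c^2\ge e^r$. ∎

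## VII. Conclusions

For noiseless uniform decimation of the scalar Gaussian sources considered here, an encoder that minimizes the MSE of its own input is within a factor $\kappa=1.2101\ldots$ of an encoder that knows both the source and the decimation factor. No uninformed encoder has a better guarantee over this class at any rate.

At half a nat per sample, ignorance of the decimation factor alone accounts for the whole constant. At other rates, $\kappa$ remains an upper bound on the price for a known source, but we have not determined the exact worst case. Noisy samples and unknown pre-sampling filters are not covered.

## Appendix

Throughout, $\|U\|=(\mathbb EU^2)^{1/2}$ for a random variable $U$.

### A. Proof of Lem. 1

Let $\xi_m=Y_m-\mathbb E[Y_m|W_n]$ for $1\le m\le n$, and $\xi_m=0$ otherwise. Put $\sigma^2=\int\gamma S$.

*Boundary terms.* For $2\le m\le n$ we have $\|\xi_m-\xi_{m-1}\|\le\sigma$. If $\Lambda=\max_m\|\xi_m\|$, then at least $\min\{n,\Lambda/(2\sigma)\}$ indices have $\|\xi_m\|\ge\Lambda/2$. Since $\sum_m\|\xi_m\|^2=O(n)$, it follows that $\Lambda^2=O(n^{2/3})=o(n)$.

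*The limit.* The even measures

$$\nu_n(d\phi)=\frac1n\,\mathbb E\Big|\sum_m\xi_m\chi(-m\phi)\Big|^2d\phi$$

have total mass $D_n^Y$. Pass to a subsequence along which they converge weakly to a measure $\nu$.

Let $h$ be a real finite filter. Apart from $O(1)$ boundary indices, $(h*\xi)_m$ is the error in estimating $(h*Y)_m$ from $W_n$. At a boundary index both quantities have second moment $o(n)$, because $\Lambda^2=o(n)$ and $h*Y-\hat h(0)Y$ is stationary. Parseval's identity therefore gives

$$\frac1n\sum_{m=1}^n\mathsf{mmse}((h*Y)_m|W_n)\to\int|\hat h|^2d\nu .\tag{12}$$

Take $\hat h(\phi)=(1-\chi(-\phi))\hat b(\phi)$, and bound each MMSE by the variance. This gives $\int|\hat b|^2\gamma\,d\nu\le\int|\hat b|^2\gamma S$ for every real finite filter $b$. By the Fejér–Riesz theorem, the functions $|\hat b|^2$ uniformly approximate every nonnegative even continuous function. Hence $\gamma\nu\le\gamma S\,d\phi$ as measures. It follows that $\nu$ consists of an even density $d\le S$ and an atom of mass $a\ge0$ at zero.

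*General filters.* Trigonometric polynomials are dense in $L^2(\gamma S)$. So for any $\varepsilon>0$ there is a real finite filter $h$ with $\hat h(0)=c$ and $\int|\hat h-c-v|^2S\le\varepsilon^2$. Then $\|T_m-(h*Y)_m\|\le\varepsilon$ for every $m$.

Replacing $h*Y$ by $T$ thus changes the square root of the left side of (12) by at most $\varepsilon$. Since $d\le S$, the square root of the right side is within $\varepsilon$ of $(\int|c+v|^2d+c^2a)^{1/2}$. Letting $\varepsilon\to0$ proves the stated limit.

*The rate.* Let $G_m=Y_m-Y_{m-1}+\zeta_m$, where the $\zeta_m$ are i.i.d. $\mathcal N(0,\eta)$ and independent of everything else. Write $\mathsf h$ for differential entropy. Data processing gives

$$nr\ge\mathsf h(G_2^n)-\mathsf h(G_2^n|W_n).$$

By Szegő's formula, each one-step prediction error variance of $G$ is at least $\exp\int\ln(\gamma S+\eta)$. Hence

$$\mathsf h(G_2^n)\ge\frac{n-1}2\int\ln\big(2\pi e(\gamma S+\eta)\big).$$

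Let $b$ be a real causal finite filter with leading coefficient $1$. The chain rule gives $\mathsf h(G_2^n|W_n)\le O(1)+\sum_m\mathsf h((b*G)_m|W_n)$, where the sum omits $O(1)$ initial indices. The Gaussian entropy bound, concavity of the logarithm and (12) then give

$$\limsup\frac1n\mathsf h(G_2^n|W_n)\le\frac12\ln\Big(2\pi e\int|\hat b|^2(\gamma d+\eta)\Big).$$

Taking the infimum over $b$ by Szegő's formula, we obtain

$$r\ge\frac12\int\ln\frac{\gamma S+\eta}{\gamma d+\eta}.$$

As $\eta\downarrow0$, monotone convergence shows that $d\in\mathcal D(S,r)$. ∎

### B. Proof of Lem. 2

We combine the union-of-codebooks argument of [16] with a separate low-rate description of the drift, an idea from [17].

Let $U$ be the spectral component of $T$ on the band $\{S_T\le K\}$. It is stationary with bounded spectral density $S_U$, and $\Delta(S_U,r')\le\Delta(S_T,r')$ for all $r'>0$. The increments of $V=T-U$ have variance $\sigma_K^2=\int_{S_T>K}\gamma S_T$, which tends to zero as $K\to\infty$. Assume that $\sigma_K\le1$.

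*A codebook for $V$.* Fix $j_0\ge1$. Quantize $V_0$ to the grid $\{i/n:|i|\le n^2\}$, with error $o(1)$.

For each $j\ge j_0$ and each dyadic interval $(i2^j,(i+1)2^j]\subset(0,n]$, let $Q$ be the increment of $V$ over that interval. Quantize $Q$ uniformly on $[-8^j,8^j]$ using $4j$ bits. Since $Q$ is Gaussian with variance at most $4^j$, the MSE is at most

$$4^{-j}+\mathbb E\big[Q^2\mathbf 1\{|Q|>8^j\}\big]\le4^{-j}+\frac{\mathbb EQ^4}{64^j}\le4\cdot4^{-j}.$$

Each $V_m-V_0$ is a sum of at most one such increment per scale and fewer than $2^{j_0}$ single steps. Dropping the single steps, we reproduce every $V_m$ with root mean square error at most

$$4\cdot2^{-j_0}+2^{j_0}\sigma_K+o(1).\tag{13}$$

The resulting codebook does not depend on $T$. Its asymptotic rate is at most $\rho(j_0)=4\ln2\sum_{j\ge j_0}j2^{-j}$, which tends to zero as $j_0\to\infty$.

*The union.* Enumerate all pairs $(j_0,\mathcal B)$ in which $\mathcal B$ is a finite block code with rational entries and rate strictly less than $r-\rho(j_0)$. For each pair, form all sums of a codeword for $V$ and a concatenation of words of $\mathcal B$, truncated to length $n$. Let $C_n$ be the union of these sets over the first $i_n$ pairs. If $i_n\to\infty$ slowly enough, then $|C_n|\le e^{nr}$ for all large $n$. For the remaining $n$, take $C_n=\{0\}$.

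Given $T$ and $\varepsilon>0$, make the following choices in order.

1. Choose $r'<r$ with $\Delta(S_T,r')\le\Delta(S_T,r)+\varepsilon$.
2. Choose $j_0$ with $\rho(j_0)<r-r'$ and $4\cdot2^{-j_0}\le\varepsilon$.
3. Choose $K$ with $2^{j_0}\sigma_K\le\min\{\varepsilon,1\}$.
4. By the source coding theorem and a small perturbation of the codewords, choose a rational code $\mathcal B$ of rate at most $r'$ whose MSE for $U$ is at most $\Delta(S_T,r)+2\varepsilon$.

This pair is included in $C_n$ for all large $n$. By (13) and the triangle inequality, the upper limit of the root mean square distortion of $C_n$ for $T$ is at most $\sqrt{\Delta(S_T,r)+2\varepsilon}+2\varepsilon$. Let $\varepsilon\to0$. ∎

### C. Proof of Lem. 4

For $t>0$, equation (5) says that the mean of $e^{wt-1}$ over $w\in[1/M,1]$ equals $1$. This mean is continuous and strictly increasing in both $t$ and $1/M$. It is less than $1$ at $t=1$. It exceeds $1$ at $t=M$, or for large $t$ if $M=\infty$. So the root is unique, lies in $(1,M)$, and increases to $t_\infty$. Since $e^{t-1}/t$ increases for $t>1$, we get $\kappa_M\uparrow\kappa$.

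(i) Minimizing over $y$ reduces the claim to $t(\kappa_M-1+w)\ge e^{wt-1}$. By (5), equality holds at $w=1$ and at $w=1/M$. The left side is affine in $w$ and the right side is convex, so the inequality holds between these points.

(ii) We have $2r_M/\alpha=(1-1/M)t$, and (5) gives $1-e^{-(1-1/M)t}=(1-1/M)\,t\,e^{1-t}$. Hence $\mathsf I_M=1-2r_Me^{1-t}>0$. Using (5) again,

$$\mathsf B_M=\frac{t-1+e^{t/M-1}}t=\frac{e^{t-1}-2r_M}t=\kappa_M\mathsf I_M .\qquad∎$$

### D. Proof of Prop. 8

The ratios $F_0(d_\beta)/D_0^*$ and $F_{1/6}(d_\beta)/D_{1/6}^*$ are continuous in $\beta$ and at least $1$. The first equals $1$ at $\beta=0$, and the second equals $1$ at $\beta=\frac16$. So they take a common value $\rho$ at some $\beta^*$.

The function $F_\beta(d)$ is affine in $\beta$, and $D_\beta^*$ is concave and continuous. Hence $F_\beta(d_{\beta^*})\le\rho D_\beta^*$ for every $\beta\in[0,\frac16]$. Prop. 3 with $w'=1-\beta^*\gamma$ gives $\Pi(\mathcal W,r)\le\rho$.

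Conversely, suppose that an encoder has ratio at most $\rho'$ throughout $\mathcal W$, and let $d$ be as in (8). Taking $M=1$ and $M\to\infty$ gives $F_\beta(d)\le(\rho'/\rho)F_\beta(d_{\beta^*})$ at $\beta=0$ and at $\beta=\frac16$. Both sides are affine, so this also holds at $\beta^*$. Since $d_{\beta^*}$ minimizes $F_{\beta^*}$, we get $\rho'\ge\rho$. This proves (11).

For the closed form, put $\delta=e^{-2r}$ and $u=\sqrt{1-4\beta}\in[1/\sqrt3,1]$. The standard integrals of $\ln(A+B\cos x)$ and $1/(A+B\cos x)$ give

$$\exp\int\ln(1-\beta\gamma)=\frac{(1+u)^2}4,\qquad\int\frac1{1-\beta\gamma}=\frac1u,\qquad\int\frac\gamma{1-\beta\gamma}=\frac4{u(1+u)} .$$

If $r\ge\ln(1+\sqrt3)$, the level $\theta_\beta=\delta(1+u)^2/4$ is at most $u^2/4=\min_\phi(1-\beta\gamma)S$. Thus $d_\beta=\theta_\beta/(1-\beta\gamma)$ at all frequencies, and

$$F_0(d_\beta)=\delta+\delta\,\frac{(1-u)^2}{4u},\qquad F_{1/6}(d_\beta)=\frac{1+(2+\sqrt3)\delta}6+\delta\,\frac{(\sqrt3u-1)^2}{12u}.$$

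The first terms are $D_0^*$ and $D_{1/6}^*$, respectively. Condition (11) becomes $1-u=\lambda(\sqrt3u-1)$, so $u=(1+\lambda)/(1+\sqrt3\lambda)$. Substituting this into $1+(1-u)^2/(4u)$ gives the stated price.

CE corresponds to $u=1$. By the concavity argument above, its worst ratio is approached as $M\to\infty$ and equals $1+(\sqrt3-1)^2\lambda^2/4$. ∎
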